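\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathbf Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\Rad}{\widehat{\mathfrak R}}
\newcommand{\bpair}{\beta_{\mathrm{pair}}}

\title{A Short Proof of the Generalization Bound for\\
Sequence-to-Sequence Modeling of Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuznetsov and Mariet bounded the generalization error of a forecaster trained
on many correlated time series. We give a short, self-contained proof of their
theorem from convexity and Hoeffding's lemma for a single random variable. It
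uses no ghost sample, no bounded-differences inequality and no union bound,
and it yields a sharper estimate. The theorem is false as printed: its
Rademacher term lacks a factor of~2, and its pairwise mixing coefficient must
be replaced by the joint one used in the original proof. We prove the corrected
statement and show by counterexamples that both corrections are necessary.
\end{abstract}

\section{Introduction}
Forecasts of energy demand, road traffic or web traffic often involve a large
number $m$ of related time series. A \emph{sequence-to-sequence}, or
\emph{global}, model uses each series as one training example for a single
predictor~\cite{km,mmh}. These examples are dependent, and their distribution
may change between training and prediction.

The main result of Kuznetsov and Mariet~\cite[Theorem~4.1]{km} accounts for
both effects. It splits the series into $k$ nearly independent collections and
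bounds the generalization gap in terms of a discrepancy, Rademacher
complexities and mixing coefficients. As in earlier work on mixing
processes~\cite{yu,mr,kmo}, the proof is a reduction to the Rademacher bound for
independent data~\cite{kp,bm}. That bound rests in turn on two separate
arguments, McDiarmid's inequality~\cite{mcd} and symmetrization with a ghost
sample, and this is still how it is presented~\cite[Theorem~9.5]{bss}. Related
bounds for dependency graphs~\cite{janson,uag,za} and for approximately
independent subsets~\cite{lrz} also go through concentration inequalities for
independent variables. We address two questions:
\begin{itemize}
\item How much of this machinery does the theorem require?
\item For which constants and mixing coefficients is it true?
\end{itemize}

Our proof has two steps. The first is an induction that symmetrizes and
concentrates at the same time, using the fact that $\E U-U$ is the midpoint of
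$2\E U$ and $-2U$. The second is a pointwise inequality that combines the
collections and accounts for the dependence inside each of them. The first step
adapts a potential from online learning~\cite{rss}, and the second is a
truncated form of a convexity argument of Hoeffding~\cite{hoeffding} and
Janson~\cite{janson}. Table~\ref{tab} compares the ingredients.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Both rest on Hoeffding's lemma.}
\label{tab}
\begin{tabular}{lll}
\toprule
\textsc{Task} & \textsc{Proof in \cite{km}} & \textsc{This paper}\\
\midrule
One independent collection & bounded-differences lemma; & one induction\\
 & McDiarmid's inequality; & \\
 & ghost-sample symmetrization & \\
\midrule
$k$ dependent collections & a tail bound for each; & one pointwise inequality\\
 & Yu's lemma; union bound & \\
\bottomrule
\end{tabular}
\end{table}

We do not prove the statement exactly as it is printed in~\cite{km}, because
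that statement is false. We prove it with the usual factor~2 on the Rademacher
term, and with mixing coefficients and tangent collections read as in the proof
in~\cite[Appendix~C]{km}. Nothing else is weakened, and the dependence on the
partition improves.

Sections~\ref{sec:setup} and~\ref{sec:tools} contain the definitions, and
Section~\ref{sec:bounds} the bounds. Sections~\ref{sec:printed}
and~\ref{sec:earlier} compare them with the printed statement and with earlier
proofs. Proofs are in the appendix, where~\ref{app:rad} and~\ref{app:main} make
up the whole argument for the main bound.

\section{Sequence-to-sequence modeling}
\label{sec:setup}
We follow the notation of~\cite{km}. Series $i\in[m]$ takes the value
$Y_t(i)\in\mathcal Y$ at time $t$, and $Y_1^t(i)=(Y_1(i),\dots,Y_t(i))$. The data
up to time $T$ are denoted by $\Y$, and the data up to time $T-1$ by $\Y'$. The
$i$-th training example has \emph{history} $Y_1^{T-1}(i)$ and \emph{target}
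$Y_T(i)$.

Fix a set $\cH$ of hypotheses, which map sequences to predictions, and a loss
$L\colon\mathcal Y\times\mathcal Y\to[0,1]$. Example $i$ defines a random function
$U_i\colon\cH\to[0,1]$ by
\[
U_i(h)=L\big(h(Y_1^{T-1}(i)),Y_T(i)\big).
\]
The empirical error and the generalization error are
\[
\widehat\cL(h)=\frac1m\sum_{i=1}^m U_i(h),\qquad
\cL(h\mid\Y)=\frac1m\sum_{i=1}^m
\E\big[L\big(h(Y_1^T(i)),Y_{T+1}(i)\big)\,\big|\,\Y\big],
\]
and the quantity to be bounded is
$\Phi(\Y)=\sup_{h\in\cH}[\cL(h\mid\Y)-\widehat\cL(h)]$. We make the usual
conventions that $\mathcal Y$ is a standard Borel space and that suprema over
$\cH$ are measurable, as they are for countable $\cH$.

\section{Correlations and non-stationarity}
\label{sec:tools}

\subsection{Expected mixing coefficients}
For $I\subseteq[m]$, let $P_I$ be the conditional law of $(Y_T(i))_{i\in I}$
given $\Y'$, and write $P_i=P_{\{i\}}$. The total variation distance is
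\begin{equation}\label{eq:tv}
\|P-Q\|_{TV}=\sup_{0\le g\le1}|\E_Pg-\E_Qg|.
\end{equation}

\begin{defn}[Tangent collection]\label{def:tangent}
The tangent collection of $I$ keeps the histories and draws the targets from
$\widetilde P_I=\bigotimes_{i\in I}P_i$. Its Rademacher complexity given $\Y'$ is
\[
\Rad(I)=\E_{\widetilde P_I,\sigma}\Big[\sup_{h\in\cH}\frac1{|I|}
\sum_{i\in I}\sigma_iU_i(h)\Big],
\]
where the $\sigma_i$ are independent uniform signs.
\end{defn}

For a collection $C$ with index set $I$, this is the quantity written
$\Rad_{\widetilde C}(\mathcal F)$ in~\cite{km}.

\begin{defn}[Joint and pairwise coefficients]
We set
\[
\tau(I)=\E\|P_I-\widetilde P_I\|_{TV},\qquad
\beta(i,j)=\E\big\|\mathrm{Law}(Y_T(i),Y_T(j)\mid\Y')-P_i\otimes P_j\big\|_{TV},
\]
and $\bpair(I)=\max_{i\ne j\in I}\beta(i,j)$, with $\bpair(I)=0$ if $|I|=1$.
\end{defn}

The main text of~\cite{km} defines the coefficient of a collection through
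pairs, whereas the proof takes it to be $\tau(I)$ and invokes a lemma of
Yu~\cite{yu}. We work with $\tau$. The following standard comparison shows
that this also covers every reading other than $\bpair$.

\begin{prop}\label{prop:readings}
We have $\tau(I)\le(|I|-1)\beta(I)$ for each of these choices of $\beta(I)$:
\begin{itemize}
\item[(a)] $\tau(I)$ itself, as in~\cite[Appendix~C]{km};
\item[(b)] the sequential coefficient
$\max_r\E\|P_{\{i_1,\dots,i_r\}}-P_{\{i_1,\dots,i_{r-1}\}}\otimes P_{i_r}\|_{TV}$
for any ordering $i_1,i_2,\dots$ of $I$, as in Yu's lemma;
\item[(c)] $\max_{i,j\in I}\beta(i,j)$ with $i=j$ allowed.
\end{itemize}
\end{prop}

\subsection{Discrepancy}
Let $\mu_i(h)=\E[U_i(h)\mid\Y']$ and $\cL(h\mid\Y')=\frac1m\sum_i\mu_i(h)$.

\begin{defn}[Discrepancy~\cite{km}]
$\Delta=\sup_{h\in\cH}|\cL(h\mid\Y)-\cL(h\mid\Y')|$.
\end{defn}

Non-stationarity enters only through an immediate consequence of this
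definition: for any partition $I_1,\dots,I_k$ of $[m]$,
\begin{equation}\label{eq:split}
m\big(\Phi(\Y)-\Delta\big)\le\sum_{j=1}^kV_j,\qquad\text{where}\quad
V_j=\sup_{h\in\cH}\sum_{i\in I_j}\big(\mu_i(h)-U_i(h)\big).
\end{equation}

\section{Generalization bounds}
\label{sec:bounds}
We bound an exponential moment of each $V_j$ under the tangent law. We then
dominate the indicator of the failure event by a sum of $[0,1]$-valued
functions, one for each collection, to which~\eqref{eq:tv} applies directly.

\begin{theorem}\label{thm:main}
Fix a partition of $[m]$ into nonempty sets $I_1,\dots,I_k$, and let
$\tau=\sum_j\tau(I_j)$. If $\tau<\delta<1$, then with probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
\Phi(\Y)\le\Delta+2\sum_{j=1}^k\frac{|I_j|}m\Rad(I_j)
+\sqrt{\frac k{2m}\log\frac1{\delta-\tau}}.
\end{equation}
In particular, let $\beta$ be any coefficient from
Proposition~\ref{prop:readings} and let
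$\sum_j(|I_j|-1)\beta(I_j)<\delta<1$. Then, with $c=2$ and with probability at
least $1-\delta$,
\begin{equation}\label{eq:km}
\Phi(\Y)\le\Delta+c\max_j\Rad(I_j)+\frac1{\sqrt{2\min_j|I_j|}}
\sqrt{\log\frac k{\delta-\sum_j(|I_j|-1)\beta(I_j)}}.
\end{equation}
\end{theorem}

Inequality~\eqref{eq:km} is the corrected form of~\cite[Theorem~4.1]{km}.
Inequality~\eqref{eq:main} improves on it term by term. The largest complexity
becomes a weighted average, the smallest collection size becomes the mean size
$m/k$, and the factor $k$ leaves the logarithm. Different collections may
depend on one another arbitrarily.

\subsection{Independent time series}
For independent series we may take $k=1$ and $\tau=0$. Averaging over the
histories as well recovers~\cite[Theorem~4.2]{km} with its printed constants.

\begin{theorem}\label{thm:indep}
Suppose that the $m$ series are independent, and let
$\mathfrak R_m=\E\,\Rad([m])$. For $0<\delta<1$, with probability at least
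$1-\delta$,
\[
\Phi(\Y)\le\Delta+2\mathfrak R_m+\sqrt{\frac{\log(1/\delta)}m}.
\]
\end{theorem}

\subsection{Correlated time series}
The hierarchical and spatio-temporal examples in~\cite{km} are auto-regressive
processes with correlated Gaussian noise. For such processes, pairs do control
the joint coefficient.

\begin{prop}\label{prop:gauss}
Suppose that, given $\Y'$, the targets are jointly Gaussian with a fixed
correlation matrix $\Sigma$. Then
\[
\tau(I)\le\Big(\sum_{i,j\in I,\ i\ne j}\Sigma_{ij}^2\Big)^{1/2}
\le\sqrt2\,\pi\,(|I|-1)\,\bpair(I).
\]
\end{prop}

Thus~\eqref{eq:km} holds for these processes with $c=2$ and
$\beta=\sqrt2\pi\bpair$. For example, with $k=\sqrt m$ collections whose
internal correlations are at most $\gamma$ in absolute value, we have
$\tau\le m\gamma$. For fixed $\delta$ and $m\gamma\le\delta/2$, the last term
of~\eqref{eq:main} is $\mathcal O(m^{-1/4})$, whereas that of~\eqref{eq:km} carries
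an extra factor $\sqrt{\log m}$.

\section{Comparison to the printed statement}
\label{sec:printed}
The statement printed in~\cite{km} is~\eqref{eq:km} with $c=1$ and
$\beta=\bpair$.\footnote{The supremum in~\cite[Definition~1]{km} does not
explicitly exclude $i=j$. The exclusion is intended, since the coefficient is
said to vanish for independent series. Choice~(c) covers the other reading.}
Each of these choices fails on its own. Moreover, tangent collections are
introduced in~\cite[Definition~3]{km} without conditioning on $\Y'$, although
the proof there does condition. That conditioning is also necessary.

\begin{prop}\label{prop:false}
The guarantee~\eqref{eq:km} is false, already for $k=1$, $\Delta=0$ and the
zero-one loss, in each of the following cases:
\begin{itemize}
\item[(i)] $c<2$, with $\bpair$ or any coefficient from
Proposition~\ref{prop:readings};
\item[(ii)] $\beta=\bpair$, with any constant $c$;
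\item[(iii)] $c=2$ and $\beta(I)=\tau(I)$, with the complexity computed on
independent copies of the whole series instead of as in
Definition~\ref{def:tangent}.
\end{itemize}
\end{prop}

The first defect is a constant lost in symmetrization, and the factor~2 does
appear in~\cite[Theorem~4.2]{km}. The second is more serious: pairwise
independence does not give uniform convergence, even when the Rademacher
complexity tends to zero.

\section{Comparison to earlier proofs}
\label{sec:earlier}
We know of no later proof of~\cite[Theorem~4.1]{km}. The shortest earlier route
known to us is the original one with the corrections above. Most of its work
lies in the two results it quotes. McDiarmid's inequality uses a Doob
martingale to compare $V_j$ with its mean. Symmetrization then bounds that mean
by introducing a second sample, exchanging the two samples at random and
splitting a supremum.

The mean of $V_j$ does not appear in the theorem, and our proof never considers
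it. We apply the usual Azuma--Hoeffding iteration~\cite{hoeffding,azuma} to a
potential that starts at the Rademacher term and ends at $V_j$. Symmetrization
reduces to the single line~\eqref{eq:mid}, and the range condition is just
monotonicity of the potential. The resulting inequality,
Lemma~\ref{lem:mgf}, is classical; only its derivation differs. The potential
is an analogue for independent data of the conditional sequential Rademacher
complexity of Rakhlin, Shamir and Sridharan~\cite{rss}, who also symmetrize one
step at a time. Other passages from online learning to generalization are
developed in~\cite{ln,acn}.

Combining exactly independent collections by convexity, which gives the
effective sample size $m/k$, goes back to Hoeffding~\cite{hoeffding} and
Janson~\cite{janson}. Usunier, Amini and Gallinari~\cite{uag} applied this to
Rademacher bounds. Lampert, Ralaivola and Zimin~\cite[Theorem~6]{lrz} extended
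it to approximately independent collections, for Lipschitz classes and a
different dependence coefficient, by constructing a coupling. In our setting,
truncating each summand at~1 in~\eqref{eq:clip} makes a coupling unnecessary.

\section{Conclusion}
The corrected bound of Kuznetsov and Mariet follows from one induction and one
pointwise inequality, which also remove the $\log k$ term and the dependence on
the smallest collection. The factor~2 cannot be lowered. Pairwise coefficients
do not suffice in general, but they do, up to an absolute constant, for the
Gaussian models that motivated the theorem.

\appendix

\section{Rademacher complexity}
\label{app:rad}
Hoeffding's lemma~\cite{hoeffding} states that if $\xi$ takes values in an
interval of length~1, then
\begin{equation}\label{eq:hoeffding}
\E e^{\lambda\xi}\le e^{\lambda\E\xi+\lambda^2/8}.
\end{equation}
Indeed, $\psi(\lambda)=\log\E e^{\lambda\xi}$ has $\psi(0)=0$ and
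$\psi'(0)=\E\xi$. Also $\psi''\le1/4$, because $\psi''$ is the variance of a
tilted law on the same interval.

Below, functions on $\cH$ are added pointwise, and $\sup$ means $\sup_{h\in\cH}$.

\begin{lemma}\label{lem:mgf}
Let $U_1,\dots,U_n\colon\cH\to[0,1]$ be independent random functions with means
$\mu_i$, and let $\sigma_1,\dots,\sigma_n$ be uniform signs, independent of one
another and of the $U_i$. Put $V=\sup\sum_i(\mu_i-U_i)$ and
$\rho=2\,\E\sup\sum_i\sigma_iU_i$. Then for all $\lambda>0$,
\[
\E e^{\lambda V}\le e^{\lambda\rho+n\lambda^2/8}.
\]
\end{lemma}

\begin{proof}
For a fixed bounded function $a\colon\cH\to\mathbb R$ and $0\le r\le n$, define
\[
G_r(a)=\E\sup\Big(a+2\sum_{i>r}\sigma_iU_i\Big).
\]
The map $G_r$ is convex and nondecreasing, and $G_r(a-1)=G_r(a)-1$. Hence, for
$r\ge1$, the variable $\xi=G_r(a+\mu_r-U_r)$ lies between $G_r(a+\mu_r)-1$ and
$G_r(a+\mu_r)$. Since $\mu_r-U_r$ is the midpoint of $2\mu_r$ and $-2U_r$,
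\begin{equation}\label{eq:mid}
\E\xi\le\tfrac12G_r(a+2\mu_r)+\tfrac12\E G_r(a-2U_r)
\le\tfrac12\E G_r(a+2U_r)+\tfrac12\E G_r(a-2U_r)=G_{r-1}(a),
\end{equation}
where the second step is $\sup\E\le\E\sup$. By~\eqref{eq:hoeffding},
$\E e^{\lambda\xi}\le e^{\lambda G_{r-1}(a)+\lambda^2/8}$.

Let $S_r=\sum_{i\le r}(\mu_i-U_i)$. As $S_{r-1}$ is independent of $U_r$, we may
take $a=S_{r-1}$ and average, which gives
\[
\E e^{\lambda G_r(S_r)}\le e^{\lambda^2/8}\,\E e^{\lambda G_{r-1}(S_{r-1})}.
\]
Iterate over $r$, noting that $G_n(S_n)=V$ and $G_0(0)=\rho$.
\end{proof}

\section{Generalization bounds}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Let $\eta=\delta-\tau$, and let $\epsilon$ be the square root
in~\eqref{eq:main}, so that $e^{2m\epsilon^2}=\eta^{-k}$. With $V_j$ as
in~\eqref{eq:split} and $\rho_j=2|I_j|\Rad(I_j)$, put
\[
M_j=\exp\big(4\epsilon(V_j-\rho_j)-2|I_j|\epsilon^2\big).
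\]
Given $\Y'$, this is a function of the targets in $I_j$ alone. Its mean under
$\widetilde P_{I_j}$ is at most~1, by Lemma~\ref{lem:mgf} with
$\lambda=4\epsilon$.

If~\eqref{eq:main} fails, then $\sum_j(V_j-\rho_j)>m\epsilon$
by~\eqref{eq:split}, so $\prod_jM_j>\eta^{-k}$. The inequality of arithmetic and
geometric means then gives $\sum_j\eta M_j/k>1$. This sum remains at least~1
when each term is truncated at~1. Therefore
\begin{equation}\label{eq:clip}
\mathbf 1\{\text{\eqref{eq:main} fails}\}\le\sum_{j=1}^k\min\{1,\eta M_j/k\}.
\end{equation}
By~\eqref{eq:tv}, the $j$-th term has mean at most
$\eta/k+\|P_{I_j}-\widetilde P_{I_j}\|_{TV}$ under $P_{I_j}$. Summing over $j$ and
averaging over $\Y'$ bounds the failure probability by $\eta+\tau=\delta$. This
proves~\eqref{eq:main}.

Inequality~\eqref{eq:km} follows, since an average is at most a maximum,
$m/k\ge\min_j|I_j|$, $k\ge1$ and $\tau\le\sum_j(|I_j|-1)\beta(I_j)$.\qed

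\subsection{Proof of Theorem~\ref{thm:indep}}
Take $k=1$, $V=V_1$ and $\rho=2m\Rad([m])$. Given $\Y'$, the $U_i$ are
independent, and the law of $U_i$ depends only on the $i$-th history. For every
bounded $a$ and every $u\colon\cH\to[0,1]$,
\[
\sup a\le\tfrac12\sup(a+2u)+\tfrac12\sup(a-2u)\le\sup a+1.
\]
Taking $a=2\sum_{l\ne i}\sigma_lU_l$ and $u=U_i$ shows that $\rho$ stays in an
interval of length~1 when only the $i$-th history varies. Averaging over other
histories preserves this property. Apply Lemma~\ref{lem:mgf} given $\Y'$, and
then~\eqref{eq:hoeffding} to the $m$ independent histories in turn:
\[
\E e^{\lambda V}\le e^{m\lambda^2/8}\,\E e^{\lambda\rho}
\le e^{2\lambda m\mathfrak R_m+m\lambda^2/4}.
\]
Markov's inequality with $\lambda=2\epsilon$ gives
$\Pr(V/m>2\mathfrak R_m+\epsilon)\le e^{-m\epsilon^2}$. Take
$\epsilon=\sqrt{\log(1/\delta)/m}$ and use~\eqref{eq:split}.\qed

\section{Analysis of expected mixing coefficients}

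\begin{proof}[Proof of Proposition~\ref{prop:readings}]
Case (a) holds because $\tau(I)=0$ when $|I|=1$. For the other cases, relabel
$I$ as $[n]$ and let $d_r=\|P_{[r]}-P_{[r-1]}\otimes P_r\|_{TV}$. The triangle
inequality along the laws $P_{[r]}\otimes P_{r+1}\otimes\dots\otimes P_n$ gives
$\tau(I)\le\sum_{r=2}^n\E d_r$, which proves (b).

For (c), fix $\Y'$ and consider the Markov kernel that draws the first $r-1$
targets given the $r$-th. Applied to the first coordinate, it maps the law of
$(Y_T(r),Y_T(r))$ to $P_{[r]}$, and it maps $P_r\otimes P_r$ to
$P_{[r-1]}\otimes P_r$. A Markov kernel cannot increase~\eqref{eq:tv}, so
$\E d_r\le\beta(r,r)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The first inequality is a standard Hellinger estimate; see~\cite{dmr} for
two-sided bounds. Standardize the coordinates, and let $\nu_l$ be the
eigenvalues of $(\Sigma_{ij})_{i,j\in I}$. Then
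$s^2=\sum_{i\ne j}\Sigma_{ij}^2$ equals $\sum_l(1-\nu_l)^2$. We may assume that
$s<1$, so that every $\nu_l$ is positive. Let $p$ and $\tilde p$ be the
densities of $P_I$ and $\widetilde P_I$. The Cauchy--Schwarz inequality and a
Gaussian integral give
\[
\|P_I-\widetilde P_I\|_{TV}^2\le1-\Big(\int\sqrt{p\tilde p}\Big)^2
=1-\prod_l\frac{2\sqrt{\nu_l}}{1+\nu_l}
\le\sum_l\frac{(1-\sqrt{\nu_l})^2}{1+\nu_l}\le s^2.
\]
By Sheppard's formula, two standard jointly Gaussian variables with correlation
$\Sigma_{ij}$ have the same sign with probability
$\frac12+\frac1\pi\arcsin\Sigma_{ij}$. Hence $|\Sigma_{ij}|\le\pi\beta(i,j)$.
The second inequality now follows from $|I|(|I|-1)\le2(|I|-1)^2$.
\end{proof}

\section{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take $T=2$, $k=1$, $\mathcal Y=\{0,1,2,\dots\}$ and the zero-one loss. Let
$Y_1(i)=i$. Each $Y_2(i)$ and $Y_3(i)$ is uniform on $A=\{0,\dots,q-1\}$, and the
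values at time~3 are independent of $\Y$. A hypothesis applies a map
$[m]\to A$ to the first entry of its input. Then
$\cL(h\mid\Y)=\cL(h\mid\Y')=1-1/q$ for every $h$. Thus $\Delta=0$, and
$\Phi(\Y)=1-1/q$ whenever some hypothesis fits all the targets.

(i) Let the targets be independent, and let $\cH$ contain all maps $[m]\to A$.
Then $\Phi(\Y)=1-1/q$ surely. Every loss pattern in $\{0,1\}^m$ is attained, so
$\Rad([m])=1/2$. The coefficients $\bpair$, (a) and (b) vanish,
and~\eqref{eq:km} reads
\[
1-\frac1q\le\frac c2+\sqrt{\frac{\log(1/\delta)}{2m}}.
\]
For $c<2$ and any $\delta\in(0,1)$, this is false once $q$ and $m$ are large.
For $c=1$ it suffices to take $q=4$, $m=9$ and $\delta=1/e$. For coefficient
(c), take $m=1$, so that the factor $|I_1|-1$ vanishes, with $q$ large and
$\delta$ close to~1.

(ii) We use the classical parity construction. Let $q=2$ and $m=2^d-1$, and
identify $[m]$ with the nonzero vectors of $\mathbb F_2^d$. Draw $w$ uniformly
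from $\mathbb F_2^d$ and set $Y_2(i)=\langle w,i\rangle$. Two distinct nonzero
vectors are linearly independent over $\mathbb F_2$, so the targets are pairwise
independent and $\bpair([m])=0$. Let $\cH$ consist of the $m+1$ linear maps
$\mathbb F_2^d\to\mathbb F_2$. One of them fits all the targets, so
$\Phi(\Y)=1/2$ surely. On the other hand, Massart's finite-class argument gives,
for $\lambda>0$,
\[
e^{\lambda m\Rad([m])}\le\sum_{h\in\cH}\E e^{\lambda\sum_i\sigma_iU_i(h)}
\le(m+1)(\cosh\lambda)^m\le(m+1)e^{m\lambda^2/2}.
\]
Hence $\Rad([m])\le\sqrt{2\log(m+1)/m}$. For fixed $c$ and $\delta$, the right
side of~\eqref{eq:km} tends to~0 as $d\to\infty$, so the inequality eventually
fails with probability~1.

(iii) Modify example (i), with $q=4$, by tossing one fair coin and making all
series identically zero on tails. Let every hypothesis return~0 on inputs that
begin with~0. The coin is determined by $\Y'$, so $\Delta$ and $\tau([m])$ are
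still zero, and $\Phi(\Y)=3/4$ with probability $1/2$. Independent copies of the
whole series have independent coins. Given their histories, their complexity
is half the fraction of heads, which has mean $1/4$ and tends to $1/4$ in
probability. The right side of~\eqref{eq:km} therefore tends to $1/2$. For
$\delta<1/2$ the guarantee fails once $m$ is large.
\end{proof}

\end{document}
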